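# A SHARP THRESHOLD FOR LOCAL CONVERGENCE OF THE CONSTRAINED GAUSS–NEWTON METHOD WITH SMALL RESIDUALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a smooth equation with polyhedral constraints, semistability of a solution is known to give local quadratic convergence of the constrained Gauss–Newton method. We show that an arbitrarily small error in the right-hand side can nevertheless make the method oscillate forever, and we determine when convergence survives perturbations. To any closed convex set, a point in it, and a matrix, we attach a number $\chi\in[0,\infty]$. Consider the mappings whose value at that point is small, whose Jacobian there is close to the matrix, and whose derivative has Lipschitz constant $L$. If $L<\chi$, the method with minimal-norm steps converges locally for all of them. If $L>\chi$, it fails for some of them, whichever solutions of the subproblems are chosen. For polyhedra and for the semidefinite cone, $\chi=\infty$ is equivalent to injectivity of the matrix on certain faces of the tangent cone. Under this condition and semistability, an error $b$ in the right-hand side gives the convergence ratio $O(\|b\|)$ on polyhedra and $O(\sqrt{\|b\|})$ on the semidefinite cone, and the square root is attained. At any given point of a semialgebraic closed convex set, $\chi=\infty$ for almost every matrix. For general convex sets this is false.

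**Key words:** constrained nonlinear equation; nonlinear least squares; Gauss–Newton method; semistability; small residual; curvature; semidefinite cone.

**AMS subject classifications.** 65J15, 49M15, 90C31.

## 1 Introduction

This paper deals with the constrained equation

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

with a smooth $\Phi:\mathbb R^p\to\mathbb R^q$ and a nonempty closed convex $P\subset\mathbb R^p$, when $\Phi$ is known only approximately. What is available is a nearby mapping $\Psi$, the basic case being $\Psi=\Phi-b$ with a small $b\in\mathbb R^q$. Since $\Psi$ may have no zeros in $P$, the problem to be solved is

$$\text{minimize}\quad \tfrac12\|\Psi(u)\|^2\quad\text{subject to}\quad u\in P. \tag{1.2}$$

At an iterate $u\in P$, the *constrained Gauss–Newton method* forms the linearization $\ell_u(w)=\Psi(u)+\Psi'(u)(w-u)$ and moves to a solution of

$$\text{minimize}\quad \tfrac12\|\ell_u(w)\|^2\quad\text{subject to}\quad w\in P. \tag{1.3}$$

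Unless stated otherwise, the solution nearest to $u$ is taken, so that the step has minimal norm.

Let $\bar u$ solve (1.1), let $\Phi'$ be Lipschitz-continuous near $\bar u$, and set $A=\Phi'(\bar u)$. Izmailov and Solodov [9, Theorem 2.2] proved that semistability of $\bar u$ is equivalent to the condition

$$\ker A\cap T_P(\bar u)=\{0\}, \tag{1.4}$$

and also to the error bound $u-\bar u=O(\|\Phi(u)\|)$ for $u\in P$ near $\bar u$. For $\Psi=\Phi$ and polyhedral $P$, they derived local quadratic convergence from (1.4) alone [9, Corollary 4.2]. For general $P$ they did so assuming also hemistability [9, Theorem 4.1]. Condition (1.4) is much weaker than the classical assumption $\ker A=\{0\}$. In particular, it allows for $p>q$.

The classical theorem has a second half, however. If $\ker A=\{0\}$, the method still converges when the residual is small but nonzero, with a ratio at most proportional to the residual; see [6, Theorem 10.2.1], and [8, 13] for the constrained case. At the other extreme, under Robinson's condition $A\,T_P(\bar u)=\mathbb R^q$, the perturbed equation remains solvable, and results such as [5, 12] apply. We know of no small-residual theory under (1.4). Strong regularity does not provide one: when $P$ has interior points, it forces $\ker A=\{0\}$ [9, Section 4].

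Our purpose is to find out how far the results of [9] extend in this direction. Condition (1.4) turns out to be insufficient, even together with $\operatorname{rank}A=q$. What decides the matter is a number $\chi$, depending only on $P$, $\bar u$ and $A$, which measures the curvature of $P$ along $\ker A$. Let $L$ be a Lipschitz constant of $\Psi'$. We prove that local convergence holds for all small perturbations if $L<\chi$, and fails for some arbitrarily small ones if $L>\chi$. This requires nothing of $P$ beyond closedness and convexity, and no rank condition, error bound, or solvability of the equation. The borderline case $L=\chi$ is not settled here. We then characterize the equality $\chi=\infty$ for polyhedra and for the semidefinite cone, estimate the rates in both cases, and show that this equality is generic for semialgebraic sets.

Several ingredients have predecessors. If $q=1$ and the linearized equation has no solution in $P$, then (1.3) is a full step of the conditional gradient method. The effect of curvature on that method has been studied since [10], and for full steps, sufficient conditions comparing the curvature of the set with the Lipschitz constant of the gradient are given in [1]. Our threshold extends this comparison to systems, where curvature matters only along $\ker A$. The passage from a descent estimate and a bound on the optimality gap to a linear rate follows the scheme of [11]. The genericity result is in the spirit of [2, 7], and relies on [3].

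Section 2 contains the basic counter-example, the definition of $\chi$, and a growth estimate for the subproblems. The two halves of the threshold result are proved in Section 3. Sections 4 and 5 treat polyhedral and semidefinite constraints. Section 6 is devoted to genericity and its limits.

A few words on notation. Norms of vectors are Euclidean, norms of Jacobians are the induced ones, and $B(u,\delta)$ is the closed ball. For $u\in P$, we write $T_P(u)$ and $N_P(u)$ for the tangent and normal cones of convex analysis, and $\pi_P$ is the projection onto $P$. For a sequence $u^k\to u^*$, the *R-ratio* is $\limsup\|u^k-u^*\|^{1/k}$, and convergence is R-linear if this number is less than 1. The *Q-ratio* is at most $\theta$ if $\|u^{k+1}-u^*\|\le(\theta+o(1))\|u^k-u^*\|$. If $\Psi'$ has Lipschitz constant $L$ on a convex set containing $u$ and $w$, then

$$\|\Psi(w)-\ell_u(w)\|\le\tfrac L2\|w-u\|^2. \tag{1.5}$$

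## 2 Preliminaries

We start by showing that [9, Corollary 4.2] has no small-residual counterpart.

**Example 2.1** Let $P=\mathbb R^3_+$, $\bar u=0$, and
$$\Phi(u)=\big(u_1+u_2,\ u_3+\tfrac12(u_1-u_2)^2\big).$$
Then $A$ has full row rank, and $\ker A$ is spanned by $(1,-1,0)$, so (1.4) holds. Take $\Psi=\Phi-b$, where $b=(\beta,-\gamma)$ with $\beta>0$ and $4\beta^2<\gamma\le1/2$. Near the origin, such vectors fill asymptotically a whole quadrant. Problem (1.2) is convex, and its only solution is $(\beta/2,\beta/2,0)$.

Let $u\in P$ be such that $\sigma=u_1-u_2\in(0,2\beta]$, and set
$$r=\frac{\gamma-\sigma^2/2-\sigma\beta}{1+\sigma^2}\in(0,1/2],\qquad w=(0,\ \beta+\sigma r,\ 0).$$
Then $\ell_u(w)=(\sigma r,r)$, and the gradient of the objective function of (1.3) at $w$ equals $(2\sigma r,0,r)$. Hence $w$ solves (1.3). All solutions share the same value of $\ell_u$ and the same gradient, so there are no others. Moreover, $\beta<w_2\le2\beta$.

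The case of negative $\sigma$ is symmetric. Thus, from every $u^0\in P$ with $0<|u^0_1-u^0_2|\le2\beta$, the iterates jump between the first two coordinate axes forever. They stay within $2\beta$ of $\bar u$, but all steps after the first are longer than $\beta$.

The cause is a flat piece of the boundary of $P$ which contains a direction from $\ker A$ and has a normal in the range of $A^\top$. The next definition measures how close $P$ comes to having such a piece. From now on, a closed convex set $P$, a point $\bar u\in P$, and $A\in\mathbb R^{q\times p}$ are given.

**Definition 2.1** For $\eta>0$, let $\mathcal T(\eta)$ consist of the triples $(x,y,\nu)$ such that $x,y\in P\cap B(\bar u,\eta)$, $\nu\in N_P(x)$, and
$$\|A(y-x)\|\le\eta\|y-x\|,\qquad \|\nu+A^\top\lambda\|\le\eta\ \text{ for some }\lambda\in\mathbb R^q,\ \|\lambda\|=1. \tag{2.1}$$
With the convention $\inf\emptyset=\infty$, the *kernel curvature* of $P$ at $\bar u$ with respect to $A$ is
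$$\chi=\lim_{\eta\to0+}\ \inf\left\{\frac{2\langle\nu,x-y\rangle}{\|x-y\|^2}\ \middle|\ (x,y,\nu)\in\mathcal T(\eta),\ x\ne y\right\}. \tag{2.2}$$

The infimum is nonnegative and does not decrease as $\eta$ decreases, so $\chi\in[0,\infty]$ is well-defined. In Example 2.1, $\chi=0$. If $p\ge2$, $q=1$, $P$ is a ball of radius $R$, and $A^\top$ is a nonzero normal to it at $\bar u$, then $\chi=\|A\|/R$. Finally, $\chi=\infty$ whenever

$$\text{for some }\eta>0,\text{ every }(x,y,\nu)\in\mathcal T(\eta)\text{ has }x=y. \tag{2.3}$$

This is evidently so if $\ker A=\{0\}$. It is also so under Robinson's condition, which says that $-A^\top\lambda\notin N_P(\bar u)$ for all $\lambda\neq0$. Indeed, the graph of $N_P$ is closed, so $\mathcal T(\eta)$ is then empty for small $\eta$.

The following lemma converts curvature into quadratic growth of the *unsquared* linearized residual.

**Lemma 2.1** *Let $\eta>0$ and $M>0$, and let $\ell:\mathbb R^p\to\mathbb R^q$ be affine, with its Jacobian $J$ satisfying $\|J-A\|\le\eta/2$. Let a point $y\in P\cap B(\bar u,\eta)$ be such that*
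$$4M\|\ell(y)\|\le\eta^2,\qquad 2\langle\nu,x-y\rangle\ge M\|x-y\|^2\ \text{ whenever }(x,y,\nu)\in\mathcal T(\eta). \tag{2.4}$$

*(a) If $\|y-\bar u\|+\sqrt{2\|\ell(y)\|/M}<\eta$, then $\|\ell(\cdot)\|$ attains its minimum over $P$, and the minimizer $x$ nearest to $y$ satisfies*
$$\|\ell(y)\|\ge\|\ell(x)\|+\tfrac M2\|x-y\|^2. \tag{2.5}$$

*(b) Inequality* (2.5) *holds for every minimizer $x$ of $\|\ell(\cdot)\|$ over $P$ such that $x\in B(\bar u,\eta)$ and $\ell(x)\neq0$.*

**Proof.** We first establish (2.5) for any $x\in B(\bar u,\eta)$ with $\ell(x)\ne0$ which minimizes $\|\ell(\cdot)\|^2+\mu\|\cdot-y\|^2$ over $P$ for some $\mu\ge0$. For $\mu=0$, this is (b).

Set $v=x-y$, $\lambda=\ell(x)/\|\ell(x)\|$, and $\alpha=\mu/\|\ell(x)\|$. By optimality, $\nu=-J^\top\lambda-\alpha v$ belongs to $N_P(x)$, and so $\langle\nu,v\rangle\ge0$. For $D=\|\ell(y)\|-\|\ell(x)\|$, we have
$$D\ge\langle\lambda,\ell(y)-\ell(x)\rangle=-\langle\lambda,Jv\rangle=\langle\nu,v\rangle+\alpha\|v\|^2\ge0. \tag{2.6}$$
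If $\alpha\|v\|\le\eta/2$ and $\|Av\|\le\eta\|v\|$, then $(x,y,\nu)\in\mathcal T(\eta)$, and (2.5) follows from (2.4) and (2.6).

If $\alpha\|v\|>\eta/2$, then (2.6) gives
$$\|\ell(y)\|^2-\|\ell(x)\|^2\ge D^2\ge\eta^2\|v\|^2/4.$$
If $\|Av\|>\eta\|v\|$, then, as $\ell(y)=\ell(x)-Jv$ and $\langle\ell(x),Jv\rangle\le0$ by (2.6),
$$\|\ell(y)\|^2-\|\ell(x)\|^2\ge\|Jv\|^2\ge\eta^2\|v\|^2/4.$$
In both cases $2\|\ell(y)\|D\ge\eta^2\|v\|^2/4$, and the first inequality in (2.4) yields (2.5).

We turn to (a), which is trivial if $\ell(y)=0$. Otherwise, for $\mu>0$, let $x_\mu$ be the unique solution of the regularized problem above. It depends continuously on $\mu$ and tends to $y$ as $\mu\to\infty$. Also $\ell(x_\mu)\ne0$, for otherwise optimality would give $y-x_\mu\in N_P(x_\mu)$, whence $x_\mu=y$.

Therefore, whenever $x_\mu\in B(\bar u,\eta)$, it satisfies (2.5). Then $\|x_\mu-y\|\le\sqrt{2\|\ell(y)\|/M}$, so $x_\mu$ is interior to that ball. By continuity, $x_\mu$ lies in the ball and satisfies (2.5) for all $\mu>0$.

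Let $x$ be an accumulation point of $x_\mu$ as $\mu\to0+$. It minimizes $\|\ell(\cdot)\|$ over $P$ and satisfies (2.5). For any minimizer $\widehat x$, optimality of $x_\mu$ implies $\|x_\mu-y\|\le\|\widehat x-y\|$. Hence $x$ is the minimizer nearest to $y$. ∎

## 3 The general convex case

The size of a perturbation will be measured by the inequalities
$$\|\Psi(\bar u)\|\le\varepsilon,\qquad\|\Psi'(\bar u)-A\|\le\varepsilon. \tag{3.1}$$

**Theorem 3.1** *Let $P\subset\mathbb R^p$ be closed and convex, $\bar u\in P$, $A\in\mathbb R^{q\times p}$, and let $0<L<\chi$.*

*Then, for every $\delta>0$ small enough, there exists $\varepsilon>0$ with the following property. Suppose that $\Psi$ is differentiable on $B(\bar u,\delta)$, that $\Psi'$ has Lipschitz constant $L$ on $P\cap B(\bar u,\delta)$, and that* (3.1) *holds. For every $u^0\in P\cap B(\bar u,\varepsilon)$, the Gauss–Newton sequence with minimal-norm steps is well-defined, stays in $B(\bar u,\delta)$, and converges R-linearly. Its limit $u^*$ is interior to this ball and minimizes $\|\Psi(\cdot)\|$ over $P\cap B(\bar u,\delta)$.*

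**Proof.** Fix $M\in(L,\chi)$, and $\eta>0$ for which the infimum in (2.2) is at least $M$. Set
$$\theta=\sqrt{2LM/(L^2+M^2)}<1.$$
If $\delta\in(0,\eta)$ and $\varepsilon$ are small enough, then by (1.5) and (3.1),
$$\|\Psi'(u)-A\|\le\eta/2,\qquad 4M\|\ell_u(y)\|\le\eta^2\qquad\forall\,u,y\in P\cap B(\bar u,\delta).$$
Thus Lemma 2.1 is applicable to all such $\ell_u$ and $y$.

Write $\ell_k=\ell_{u^k}$, $f_k=\|\Psi(u^k)\|$, and $a_k=\|u^{k+1}-u^k\|$. Let $f_*$ be the minimum of $\|\Psi(\cdot)\|$ over $P\cap B(\bar u,\delta)$, and set $\kappa=\sqrt{2f_0/(M-L)}$. As $f_0=O(\varepsilon)$ uniformly in $\Psi$ and $u^0$, we may assume that $\varepsilon+2\kappa/(1-\theta)<\delta$.

Suppose that $u^0,\dots,u^k$ have been generated, with
$$f_k\le f_0,\qquad f_k-f_*\le\theta^{2k}f_0,\qquad a_j\le\kappa\theta^j\quad\forall\,j<k.$$
Then $\|u^k-\bar u\|+\sqrt{2f_k/M}<\delta$. By Lemma 2.1(a) with $y=u^k$, the iterate $u^{k+1}$ exists, and
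$$\|\ell_k(u^{k+1})\|+\tfrac M2a_k^2\le f_k.$$
In particular, $u^{k+1}\in B(\bar u,\delta)$. Since $f_{k+1}\le\|\ell_k(u^{k+1})\|+La_k^2/2$ by (1.5), we obtain
$$f_{k+1}\le f_k-\tfrac{M-L}2a_k^2. \tag{3.2}$$

We next show that
$$f_{k+1}-f_*\le\frac{LM}{M-L}a_k^2. \tag{3.3}$$
If $\ell_k(u^{k+1})=0$, this follows from $f_{k+1}\le La_k^2/2$. Otherwise, let $y$ be a point where $f_*$ is attained, and set $s=\|y-u^{k+1}\|$. By (1.5) and Lemma 2.1(b), and then minimizing in $s$,
$$f_*\ge\|\ell_k(u^{k+1})\|+\tfrac M2s^2-\tfrac L2(s+a_k)^2\ge\|\ell_k(u^{k+1})\|-\frac{LM}{2(M-L)}a_k^2.$$
Together with $f_{k+1}\le\|\ell_k(u^{k+1})\|+La_k^2/2$, this gives (3.3).

Eliminating $a_k$ from (3.2) and (3.3), and then using (3.2) once more, we get
$$f_{k+1}-f_*\le\theta^2(f_k-f_*),\qquad a_k^2\le\frac{2(f_k-f_*)}{M-L}. \tag{3.4}$$
This completes the induction step. Thus $a_k\le\kappa\theta^k$ for all $k$, and $\{u^k\}$ converges with R-ratio at most $\theta$. Its limit satisfies $\|u^*-\bar u\|<\delta$ and $\|\Psi(u^*)\|=f_*$. ∎

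Under (2.3), the classical rates are recovered in full.

**Proposition 3.1** *Let* (2.3) *hold with some $\eta>0$, and let $L>0$ be arbitrary.*

*Then $\delta$ and $\varepsilon$ in Theorem 3.1 can be taken so that convergence is quadratic if $\Psi(u^*)=0$, and has Q-ratio at most $16L\|\Psi(u^*)\|/\eta^2$ otherwise.*

**Proof.** We use the preceding proof with this $\eta$. The second requirement in (2.4) is now void, so for $\ell_k(y)\neq0$ we may enlarge $M$ in Lemma 2.1 to $\eta^2/(4\|\ell_k(y)\|)$. Multiplying (2.5) by $\|\ell_k(y)\|$ then gives
$$\|\ell_k(y)\|^2-\|\ell_k(u^{k+1})\|^2\ge\tfrac{\eta^2}8\|u^{k+1}-y\|^2. \tag{3.5}$$
This holds for $y=u^k$, and also for $y=u^*$ provided $\ell_k(u^{k+1})\ne0$. Set $e_k=\|u^k-u^*\|$.

Let $f_*=0$. By (3.5), $a_k=O(f_k)=O(e_k)$. Since $f_{k+1}\le\theta^2f_k$, we also have $e_k\le\sum_{j\ge k}a_j=O(f_k)$. Moreover,
$$f_{k+1}\le\|\ell_k(u^*)\|+\tfrac L2a_k^2\le\tfrac L2(e_k^2+a_k^2).$$
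Hence $e_{k+1}=O(f_{k+1})=O(e_k^2)$.

Let $f_*>0$. Then $\ell_k(u^{k+1})\neq0$ for large $k$. Being a local solution of (1.2), $u^*$ minimizes the norm of $\ell_*=\ell_{u^*}$ over $P$. For $h=\|\ell_k\|^2-\|\ell_*\|^2$, inequality (3.5) therefore implies
$$h(u^*)-h(u^{k+1})\ge\eta^2e_{k+1}^2/8.$$
On the segment joining $u^*$ and $u^{k+1}$, we have $\|\ell_*\|\le f_*+o(1)$ and $\|\ell_k-\ell_*\|\le Le_k^2/2+Le_ke_{k+1}$. Hence, on this segment, the norm of
$$\nabla h=2(\Psi'(u^k)-\Psi'(u^*))^\top\ell_*+2(\Psi'(u^k))^\top(\ell_k-\ell_*)$$
is at most $(2Lf_*+o(1))e_k$. The Mean-Value Theorem yields $e_{k+1}\le(16Lf_*/\eta^2+o(1))e_k$. ∎

We now show that the bound on $L$ in Theorem 3.1 cannot be raised, for any $P$, $\bar u$ and $A$.

**Theorem 3.2** *Let $P\subset\mathbb R^p$ be closed and convex, $\bar u\in P$, $A\in\mathbb R^{q\times p}$, and let $L>\chi$.*

*Then, for every $\varepsilon>0$, there exist a mapping $\Psi$ satisfying* (3.1)*, whose derivative has Lipschitz constant $L$ on $\mathbb R^p$, and a point $u^0\in P\cap B(\bar u,\varepsilon)$, with the following property. Whichever solutions of* (1.3) *are chosen, the method started at $u^0$ either meets a subproblem without solutions, or alternates forever between two disjoint closed half-spaces.*

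The first alternative cannot occur if, for example, $P$ is polyhedral or compact.

**Proof.** Fix $M\in(\chi,L)$ and a small $\eta>0$. There exists $(x,y,\nu)\in\mathcal T(\eta)$ such that $r=\|y-x\|>0$ and $2\langle\nu,x-y\rangle<Mr^2$. Let $\lambda$ be as in (2.1), and define
$$e=(y-x)/r,\qquad s(w)=\langle e,w-x\rangle,\qquad G(w)=\langle\nu,x-w\rangle,$$
$$E=(I-\lambda\lambda^\top)A(I-ee^\top),\qquad\rho=Lr^2.$$
Then $G\ge0$ on $P$, $G(y)<Mr^2/2$, $Ee=0$, and the range of $E$ is orthogonal to $\lambda$. For $t\in[0,Mr]$, consider
$$\Lambda_t(w)=E(w-x)+(\rho+G(w)-ts(w))\lambda,\qquad\phi(t)=\inf_{w\in P}\|\Lambda_t(w)\|.$$

We claim that for some $t\in(0,Mr]$,
$$\text{every minimizer }w\text{ of }\|\Lambda_t(\cdot)\|\text{ over }P\text{ satisfies }s(w)>t/M. \tag{3.6}$$
If not, then for each such $t$ there is a minimizer $w_t$ with $s(w_t)\le t/M$. Also $s(w_t)\ge0$, because $w\in P$ and $s(w)<0$ imply $\|\Lambda_t(w)\|>\rho=\|\Lambda_t(x)\|$. Consequently,
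$$\phi(t')\le\|\Lambda_{t'}(w_t)\|\le\phi(t)+(t-t')t/M\qquad\text{for }0\le t'<t\le Mr.$$
Summing over ever finer partitions of $[0,Mr]$, we obtain $\phi(0)\le\phi(Mr)+Mr^2/2$. But $\phi(0)=\rho$, while
$$\phi(Mr)\le\|\Lambda_{Mr}(y)\|=\rho+G(y)-Mr^2<\rho-Mr^2/2.$$
This contradiction proves the claim.

Fix $t$ satisfying (3.6), set $t_0=(L/M-1)t>0$, and define
$$H(s)=\begin{cases}-ts&\text{if }s\le0,\\ -ts+Ls^2/2&\text{if }0\le s\le t/M,\\ t_0s-Lt^2/(2M^2)&\text{if }s\ge t/M,\end{cases}$$
$$\Psi(w)=E(w-x)+\big(\rho+G(w)+H(s(w))\big)\lambda.$$
The function $H$ is differentiable, $|H'|\le Lr\le2L\eta$, and $H'$ has Lipschitz constant $L$. Hence so does $\Psi'$. Furthermore,
$$\Psi'(w)-A=-(I-\lambda\lambda^\top)Aee^\top-\lambda(\nu+A^\top\lambda)^\top+H'(s(w))\lambda e^\top,$$
which has norm at most $(2+2L)\eta$ for all $w$. As $\|\Psi(x)\|=\rho\le4L\eta^2$, for small $\eta$ we have (3.1) and $x\in B(\bar u,\varepsilon)$.

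Take $u^0=x$, so that $s(u^0)=0$. If an iterate $u$ satisfies $s(u)\le0$, then $\ell_u=\Lambda_t$, and by (3.6) the next iterate has $s>t/M$. If $s(u)\ge t/M$, then
$$\ell_u(w)=E(w-x)+(\rho'+G(w)+t_0s(w))\lambda,\qquad\rho'=\rho-\frac{Lt^2}{2M^2}\ge\frac\rho2.$$
Every $w\in P$ with $s(w)>0$ then has $\|\ell_u(w)\|>\rho'=\|\ell_u(x)\|$, so the next iterate has $s\le0$. ∎

Thus, convergence under small perturbations holds for every Lipschitz constant if and only if $\chi=\infty$. The remaining sections examine this equality.

**Remark 3.1** In [9, Corollary 4.2], any solution of the subproblem is acceptable. This freedom is lost under perturbations. For $P=\mathbb R^2_+$ and $\Psi(u)=u_1+u_2-b$ with $b>0$, all points of one fixed segment solve every subproblem. Hence some selection rule is needed in Theorem 3.1.

## 4 The polyhedral case

Consider the condition
$$\ker A\cap\operatorname{span}\big(T_P(\bar u)\cap\{A^\top\lambda\}^\perp\big)=\{0\}\qquad\forall\,\lambda\ne0\ \text{ such that }-A^\top\lambda\in N_P(\bar u). \tag{4.1}$$
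It follows from $\ker A=\{0\}$, and it is void under Robinson's condition. When Robinson's condition fails, (4.1) implies (1.4), because $\ker A\subset\{A^\top\lambda\}^\perp$. For $P=\mathbb R^p_+$, $\bar u=0$ and $p\ge q$, it holds, for example, when any $q$ columns of $A$ are linearly independent.

**Proposition 4.1** *Let $P$ be polyhedral. If* (4.1) *holds, then so does* (2.3)*, and hence $\chi=\infty$. Otherwise, $\chi=0$.*

**Proof.** We may assume that $\bar u=0$, so that $P$ coincides with $T=T_P(0)$ near the origin.

Suppose that (2.3) fails, and take $(x^j,y^j,\nu^j)\in\mathcal T(1/j)$ with $x^j\ne y^j$. Along a subsequence, $\nu^j\to\nu=-A^\top\lambda\in N_P(0)$ with $\|\lambda\|=1$, and $(y^j-x^j)/\|y^j-x^j\|$ tends to a unit vector $d\in\ker A$. For large $j$, we have $\langle\nu^j,x^j\rangle=0$, and $\langle\nu^j,\cdot\rangle\le0$ on $T$.

Let $F=T\cap\{\nu\}^\perp$, and fix finitely many generators of $T$. For those outside $F$, the inner products with $\nu^j$ are negative and separated from zero when $j$ is large. Hence there is $C>0$ such that, for large $j$,
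$$\operatorname{dist}(z,\operatorname{span}F)\le-C\langle\nu^j,z\rangle\qquad\forall\,z\in T.$$
It follows that $x^j\in\operatorname{span}F$, and by (2.1),
$$\operatorname{dist}(y^j-x^j,\operatorname{span}F)\le C\langle\nu^j,x^j-y^j\rangle\le(2C/j)\|y^j-x^j\|.$$
Thus $d\in\operatorname{span}F$, and (4.1) is violated.

Conversely, let (4.1) be violated by a unit $\lambda$. With $\nu=-A^\top\lambda$ and $F$ as above, there exist distinct $z^1,z^2\in F$ with $Az^1=Az^2$. For every $\eta>0$ and all small $t>0$, the triple $(tz^1,tz^2,\nu)$ belongs to $\mathcal T(\eta)$, and its quotient in (2.2) is zero. ∎

The next result says exactly for which Jacobians [9, Corollary 4.2] extends to inexact right-hand sides. Unlike in Theorem 3.2, the mapping in its negative part is fixed, and only $b$ varies.

**Theorem 4.1** *Let $P$ be polyhedral, $\bar u\in P$, and let $A$ satisfy* (1.4)*.*

*(a) Let* (4.1) *hold. Let $\Phi$ have a Lipschitz-continuous derivative near $\bar u$, with $\Phi(\bar u)=0$ and $\Phi'(\bar u)=A$. Then there is $C>0$ such that, for all $b$ close enough to $0$ and all $u^0\in P$ close enough to $\bar u$, the method with minimal-norm steps for $\Psi=\Phi-b$ converges to a local solution $u^*$ of* (1.2)*. The rate is quadratic if $\Phi(u^*)=b$. Otherwise, the Q-ratio is at most $C\|\Phi(u^*)-b\|\le C\|b\|$.*

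*(b) Let* (4.1) *be violated. Then there is a quadratic $\Phi$ with $\Phi(\bar u)=0$ and $\Phi'(\bar u)=A$ for which the following holds. For some arbitrarily small $b$ and some $u^0\in P$ arbitrarily close to $\bar u$, no Gauss–Newton sequence for $\Phi-b$ starting at $u^0$ converges, whichever solutions of* (1.3) *are chosen.*

**Proof.** Part (a) follows from Theorem 3.1 and Propositions 3.1 and 4.1, since $\|\Psi(u^*)\|\le\|\Psi(\bar u)\|=\|b\|$.

For (b), let $\bar u=0$. Take a unit $\lambda$ violating (4.1), the corresponding face $F$, and a nonzero $d\in\ker A\cap\operatorname{span}F$. Take $x$ in the relative interior of $F$, and scale $d$ so that $x\pm d\in F$. By (1.4), $x$ and $d$ are linearly independent. So there is $e$ with $\langle e,x\rangle=0$ and $\langle e,d\rangle=1$. For small $t\in(0,1/4]$, set
$$\Phi(u)=Au+\tfrac12\langle e,u\rangle^2\lambda,\qquad b=t(Ax-\lambda),\qquad u^0=t(x+d).$$

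Let an iterate $u$ be such that $\sigma=\langle e,u\rangle$ satisfies $0<|\sigma|\le\sqrt t$, as is the case for $u^0$. Then
$$\ell_u(w)=A(w-tx)+\big(t+\sigma\langle e,w\rangle-\sigma^2/2\big)\lambda.$$
At the feasible point $t(x-(\operatorname{sign}\sigma)d)$, the norm of $\ell_u$ equals $t-|\sigma|t-\sigma^2/2\ge0$. Since $\langle\lambda,Ax\rangle=0$ and $\langle\lambda,Aw\rangle\ge0$ on $P$, any solution $w$ of (1.3) satisfies
$$t+\sigma\langle e,w\rangle-\sigma^2/2\le\langle\lambda,\ell_u(w)\rangle\le\|\ell_u(w)\|\le t-|\sigma|t-\sigma^2/2.$$
Hence $(\operatorname{sign}\sigma)\langle e,w\rangle\le-t$.

Furthermore, by (1.4), there is $c>0$ depending only on $A$ and $P$ such that
$$c\|w\|\le\|Aw\|\le O(t)+\sqrt t\,\|e\|\|w\|.$$
Thus $w=O(t)$ uniformly in $u$, and $|\langle e,w\rangle|\le\sqrt t$ for small $t$. By induction, the numbers $\langle e,u^k\rangle$ alternate in sign and have absolute values at least $t$. ∎

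## 5 The semidefinite case

In this section, $\mathbb R^p$ is the space of symmetric $m\times m$ matrices with the Frobenius inner product, $P$ is the cone of positive semidefinite matrices, and $\bar u\in P$ is arbitrary.

Let $\Pi$ be the orthogonal projector onto $\ker\bar u$. Recall that
$$T_P(\bar u)=\{d\mid\Pi d\Pi\succeq0\},\qquad N_P(x)=\{-z\mid z\succeq0,\ zx=0\}.$$
For $-z\in N_P(\bar u)$, it holds that
$$\operatorname{span}\big(T_P(\bar u)\cap\{z\}^\perp\big)=\{d\mid zd\Pi=0\}. \tag{5.1}$$
Indeed, $z=\Pi z\Pi$, so for $d\in T_P(\bar u)$ the equalities $\langle z,d\rangle=0$ and $zd\Pi=0$ are equivalent. Conversely, let $zd\Pi=0$, and let $W$ be the orthogonal projector onto $\ker\bar u\cap\ker z$. Then $\Pi d\Pi=WdW$, and both $d+\|d\|W$ and $\|d\|W$ belong to $T_P(\bar u)\cap\{z\}^\perp$.

**Proposition 5.1** *For the semidefinite cone, $\chi=\infty$ if and only if* (4.1) *holds. In that case, there exist $c>0$ and $\eta>0$ such that*
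$$\|y-\bar u\|\,\langle\nu,x-y\rangle\ge c\|x-y\|^2\qquad\forall\,(x,y,\nu)\in\mathcal T(\eta). \tag{5.2}$$

**Proof.** Evidently, (5.2) implies $\chi=\infty$. Suppose that (5.2) fails for all $c$ and $\eta$. Then there are triples $(x_j,y_j,-z_j)\in\mathcal T(1/j)$ such that, with $d_j=y_j-x_j$,
$$\|y_j-\bar u\|\,\langle z_j,y_j\rangle<\|d_j\|^2/j.$$
Along a subsequence, $z_j\to z=A^\top\lambda$ with $\|\lambda\|=1$ and $-z\in N_P(\bar u)$, and $d_j/\|d_j\|$ tends to a unit $d\in\ker A$. As $z_jx_j=0$ and $\Pi\bar u=0$,
$$\|z_jd_j\Pi\|^2=\|z_jy_j^{1/2}\,y_j^{1/2}\Pi\|^2\le\operatorname{tr}(z_j^2y_j)\operatorname{tr}(\Pi y_j)\le\sqrt m\,\|z_j\|\,\langle z_j,y_j\rangle\,\|y_j-\bar u\|=o(\|d_j\|^2).$$
Hence $zd\Pi=0$, and by (5.1), condition (4.1) is violated.

Conversely, let (4.1) be violated by a unit $\lambda$ and a unit $d$, and set $z=A^\top\lambda$. With $W$ as above, define
$$x_t=\bar u+tW,\qquad y_t=x_t+td+\gamma t^2\Pi.$$
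The diagonal block of $y_t$ on $\ker\bar u$ is at least $\gamma t^2I$. The complementary diagonal block is uniformly positive definite for small $t$, and the off-diagonal block has norm at most $t$. By the Schur complement criterion, $y_t\in P$ for a large fixed $\gamma$ and all small $t>0$.

Moreover, $-z\in N_P(x_t)$, $A(y_t-x_t)=O(t^2)$, and $\langle z,y_t-x_t\rangle=\gamma t^2\operatorname{tr}z$. Therefore $\chi\le2\gamma\operatorname{tr}z<\infty$. ∎

So the criterion is the same as for polyhedra. The rate, however, is different.

**Theorem 5.1** *Let $P$ be the semidefinite cone. Let $\Phi$ have a Lipschitz-continuous derivative near a solution $\bar u$ of* (1.1)*, and let $A=\Phi'(\bar u)$ satisfy* (1.4) *and* (4.1)*.*

*Then there is $C>0$ such that, for all $b\ne0$ close enough to $0$ and all $u^0\in P$ close enough to $\bar u$, the method with minimal-norm steps for $\Psi=\Phi-b$ converges to a local solution of* (1.2)*, with R-ratio at most $C\sqrt{\|b\|}$.*

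**Proof.** Let $L>0$ be a Lipschitz constant of $\Phi'$. Apply the proof of Theorem 3.1 with $M=2L$, and with $\eta$ so small that (5.2) also holds. The limit satisfies $\|\Psi(u^*)\|\le\|b\|$, and hence $\|\Phi(u^*)\|\le2\|b\|$. For small $\delta$, the error bound equivalent to (1.4) gives $\|u^*-\bar u\|\le C_1\|b\|$, with $C_1>0$ independent of $b$ and $u^0$.

Fix a positive $c_1<\min\{2c/C_1,\eta^2/4\}$, and set $M'=c_1/\|b\|$. For small $b$, we have $M'\ge M$. Note that $u^k\to u^*$, and that $\ell_k(u^k)$ and $\ell_k(u^*)$ tend to $\Psi(u^*)$. By (5.2), for all large $k$, both $y=u^k$ and $y=u^*$ therefore satisfy (2.4) with $\ell=\ell_k$ and with $M'$ in place of $M$.

Hence (3.2)–(3.4) hold with $M'$ for all large $k$. The R-ratio is thus at most $\sqrt{2L/M'}=\sqrt{2L\|b\|/c_1}$. ∎

The square root cannot be improved, even when the perturbed equation is solvable.

**Example 5.1** Let $m=2$, with the diagonal entries $u_1$, $u_3$ and the off-diagonal entry $u_2/\sqrt2$. Then
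$$P=\{u\in\mathbb R^3\mid u_1\ge0,\ u_3\ge0,\ 2u_1u_3\ge u_2^2\}.$$
Let $\bar u=0$ and $\Phi(u)=(u_1,\ u_3+u_2^2/2)$. The kernel of $A$ is the second coordinate axis, while each face in (4.1) lies in the first or in the third axis. So (1.4) and (4.1) hold.

Take $b=(\beta,0)$ with $\beta>0$. The equation $\Phi(u)=b$ has the solution $(\beta,0,0)\in P$. Let $u=(\beta,s,s^2/(2\beta))$ with $0<s\le\sqrt\beta$. The solutions of (1.3) form the segment
$$w_1=\beta,\qquad w_3=s^2/2-sw_2,\qquad w_2^2+2\beta sw_2-\beta s^2\le0.$$
The largest value of $w_2$ on it is $\theta s$, where $\theta=\sqrt{\beta+\beta^2}-\beta<1/2$. Along the segment, $\|w-u\|^2/2$ is a convex function of $w_2$, and its derivative at $\theta s$ equals
$$s\big(\theta-1+s^2(\theta-1/2)+s^2/(2\beta)\big)<0.$$
Hence the next iterate is that endpoint, which has the same form as $u$, with $\theta s$ in place of $s$. Convergence is linear, with the ratio $\theta=(1+o(1))\sqrt{\|b\|}$ as $b\to0$.

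## 6 The semialgebraic case

Beyond the two classes above, $\chi$ may be hard to compute. We show that for semialgebraic sets it is nevertheless infinite for almost all Jacobians, whatever $p$ and $q$ are.

Besides standard facts on semialgebraic sets and their dimension [4], we use the projection formula of [3], which reads as follows. If $f:\mathbb R^p\to\mathbb R$ is semialgebraic and locally Lipschitz-continuous, then $\mathbb R^p$ has a finite partition into semialgebraic $C^1$ manifolds $S$ such that $f|_S$ is $C^1$, and for every $z\in S$, all Clarke subgradients of $f$ at $z$ agree on the tangent space $T_zS$ with the derivative of $f|_S$.

**Theorem 6.1** *Let $P\subset\mathbb R^p$ be a semialgebraic closed convex set, and let $\bar u\in P$.*

*Then the matrices $A\in\mathbb R^{q\times p}$ with $\chi<\infty$ are contained in a semialgebraic set of dimension less than $pq$.*

**Proof.** The mapping $\pi_P$ is semialgebraic, Lipschitz-continuous, and constant on $\bar u+N_P(\bar u)$. Apply the projection formula to its components, and pass to a common refinement. This gives a finite partition of $N_P(\bar u)$ into semialgebraic $C^1$ manifolds $S$ such that, for $\nu\in S$, all Clarke subgradients of these components at $\bar u+\nu$ are orthogonal to $T_\nu S$. By the definition of the Clarke directional derivative, for every $\tau\in T_\nu S$,
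$$\pi_P(z+t\tau)-\pi_P(z)=o(t)\qquad\text{as }z\to\bar u+\nu,\ t\to0+. \tag{6.1}$$

Let $\chi<\infty$. Then there are $C>0$ and $(x^j,y^j,\nu^j)\in\mathcal T(1/j)$ such that $t_j=\|y^j-x^j\|>0$ and $\langle\nu^j,x^j-y^j\rangle\le Ct_j^2$. Along a subsequence, $\nu^j\to\nu\in N_P(\bar u)$ and $(y^j-x^j)/t_j\to d$, where for some $\lambda$,
$$\|\lambda\|=\|d\|=1,\qquad A^\top\lambda=-\nu,\qquad Ad=0. \tag{6.2}$$

Let $S$ contain $\nu$, take $\tau\in T_\nu S$, and set $\widetilde x^j=\pi_P(x^j+\nu^j+t_j\tau)$. Since $\pi_P(x^j+\nu^j)=x^j$, (6.1) gives $\widetilde x^j=x^j+o(t_j)$. The characterization of the projection and the inequality $\langle\nu^j,x^j-\widetilde x^j\rangle\ge0$ now yield
$$\begin{aligned}0&\ge\langle x^j+\nu^j+t_j\tau-\widetilde x^j,\ y^j-\widetilde x^j\rangle\\&\ge\langle\nu^j,y^j-x^j\rangle+\langle t_j\tau+x^j-\widetilde x^j,\ y^j-\widetilde x^j\rangle\\&\ge t_j^2\big(-C+\langle\tau,d\rangle+o(1)\big).\end{aligned}$$
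Thus $\langle\tau,d\rangle\le C$ on the whole linear space $T_\nu S$, which means that $d\perp T_\nu S$.

For each $S$, the pairs $(\nu,d)$ with $\nu\in S$ and a unit $d\perp T_\nu S$ form a semialgebraic set of dimension at most $p-1$. Unit vectors $\lambda$ form a set of dimension $q-1$. For fixed $(\nu,d,\lambda)$, the matrices satisfying (6.2), if any, form an affine space of dimension $(p-1)(q-1)$. These dimensions add up to $pq-1$. Projecting onto $A$, and taking the union over the finitely many $S$, completes the proof. ∎

Semialgebraicity cannot be dropped. For the set in the last example, *every* Jacobian that satisfies (1.4) and has $2\le q<p$ admits the failure described in Theorem 3.2, for every $L>0$.

**Example 6.1** Let $p\ge3$, and let $g(z)=\|z\|+\|z\|^2$ on $\mathbb R^{p-1}$. Choose points $z^j$ with $\|z^j\|=4^{-j}$ whose directions accumulate at every unit vector. Set $r_j=\|z^j\|/2$, and let $g_j$ be the linearization of $g$ at $z^j$. Let $\bar u=0$, and let $P$ be the epigraph of the convex function
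$$f=\max\Big\{g,\ \sup_j\,(g_j+r_j^2)\Big\}.$$

Since $g(z)-g_j(z)\ge\|z-z^j\|^2$, the $j$th affine piece can exceed $g$ only in $B(z^j,r_j)$, and these balls are disjoint. Hence $f$ is affine near each $z^j$, and $\|z\|\le f(z)\le\|z\|+2\|z\|^2$. Consequently, $T_P(0)$ is the second-order cone, and
$$N_P(0)=\{\alpha(\omega,-1)\mid\alpha\ge0,\ \|\omega\|\le1\}.$$
Near $x^j=(z^j,f(z^j))$, the boundary of $P$ is a hyperplane with the normal $(\nabla g(z^j),-1)$. These normals accumulate at every $(\omega,-1)$ with $\|\omega\|=1$.

Let $2\le q<p$, and let $A$ satisfy (1.4); such matrices form a nonempty open set. We show that $\chi=0$. Fix a unit $d\in\ker A$.

If $\operatorname{rank}A<q$, then $A^\top\lambda=0$ for some unit $\lambda$. The triples $(x,x+td,0)$, with $x\in\operatorname{int}P$ near $0$ and small $t>0$, give $\chi=0$.

If $\operatorname{rank}A=q$, then separating $\ker A$ from $\operatorname{int}T_P(0)$ gives a nonzero vector in $\operatorname{im}A^\top\cap N_P(0)$. Its negative is not in $N_P(0)$, and $\operatorname{im}A^\top\setminus\{0\}$ is connected because $q\ge2$. So this set meets the boundary of $N_P(0)$. That is, $-A^\top\lambda=\alpha(\omega,-1)$ for some $\alpha>0$ and unit $\lambda$ and $\omega$.

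Along a subsequence, $\nu^j=\alpha(\nabla g(z^j),-1)\to-A^\top\lambda$. Since $d\perp A^\top\lambda$, the projections $d^j$ of $d$ onto $\{\nu^j\}^\perp$ tend to $d$. For any $\eta>0$, large $j$, and small $t>0$, the triple $(x^j,x^j+td^j,\nu^j)$ belongs to $\mathcal T(\eta)$, and its quotient in (2.2) is zero. Hence again $\chi=0$.
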